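\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\eps}{\varepsilon}
\title{\bf The error information needed for credit assignment in a perceptron:\\ sharp laws at low load and near capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A neuron stores associations by changing its synapses. Each synapse sees only its own input, so anything it learns about the errors of the whole neuron must be broadcast to it. A weak and noisy broadcast has been proposed to suffice for learning close to capacity. How much error information does learning require? We study a perceptron with $N$ real weights and a freely adjustable threshold that stores $\alpha N$ independent random binary associations, as $N\to\infty$. Every synapse may know all targets and follow an arbitrary rule. We prove that errorless storage needs a positive amount of information per association at every load $\alpha$, and we find the exact asymptotic cost at both ends of the range. As $\alpha\to0$, removing the errors of the Hebbian covariance rule costs $e=2.718\ldots$ nats per error. In this limit we obtain the whole trade-off between information and residual errors in closed form, and attain it with a noisy three-factor rule. As $\alpha$ approaches the Gardner capacity $\alpha_c$, the cost per synapse diverges as $\log[1/(\alpha_c-\alpha)]$, which to leading order is the cost of dictating every weight. The optimal rules use weights of both signs. The lower bounds also hold under Dale's law.
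\end{abstract}

\part*{Introduction}

Whether a neuron responds correctly depends on thousands of synapses, none of which can observe the others. Hebbian plasticity ignores this difficulty: each weight records the correlation between its own input and the desired output. Stored associations then interfere, and the Hebb rule recalls only of order $N/\log N$ of them without error \citep{McEliece}. The Delta-rule removes the interference and stores a number proportional to $N$ \citep{Novikoff,Gardner}, but it reports every mistake to every synapse.

Many biologically motivated rules lie between these two. \citet{Alemi} recover an error signal from the postsynaptic current. \citet{Aljadeff} combine Hebbian and inhibitory plasticity with stochastic gating by acetylcholine and noradrenaline. In simulations their neuron reaches 80--90\% of the capacity at matched margin, with a supervisor that supplies about one fiftieth of the Delta-rule's information per presentation. They conclude that partial error information can be enough for credit assignment. This raises a question that no single model can answer. Over all plasticity rules, what is the least error information with which a task can be learned?

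Here we answer this question, at low load and near capacity, for the random binary task of \citet{Aljadeff} and a perceptron with unconstrained weights. We give the synapses the targets, unlimited memory and unlimited computation. We charge only for what the broadcast reveals about the inputs, summed over the whole of learning. Earlier optimality results for local storage concern rules without error feedback \citep{Dayan,Palm}, and earlier analyses of feedback compare particular algorithms \citep{Baldi}. Our lower bounds cover every local rule and every form of broadcast.

We find two different regimes. At low load, imperfect supervision can be optimal. One noisy modulatory signal per association, followed by a negligible number of Delta-rule steps, removes all Hebbian errors at the minimal price of $e$ nats each. Near capacity no form of supervision is cheap. The information needed per synapse diverges, and a synapse's knowledge of its own input saves nothing to leading order.

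\part*{Results}

\section*{A common description of local plasticity rules}

\paragraph*{The task.} There are $P=\lfloor\alpha N\rfloor$ associations. The inputs $X_{\mu i}$ and targets $Y_\mu$ are independent, and equal 1 with a fixed probability $f\in(0,1)$ and 0 otherwise. Write $Z=(X-f)/\sqrt{f(1-f)}$ for the standardised $P\times N$ input matrix, $z_i$ for its $i$th column, and $\sigma_\mu=2Y_\mu-1$. The margins and the number of errors of $w\in\mathbb R^N$ are
\begin{equation}
m_\mu=\sigma_\mu\big((Zw)_\mu-\theta\big),\qquad \err(w)=\min_\theta\#\{\mu:m_\mu\le0\}.
\end{equation}
The threshold $\theta$ is thus adjusted at no cost.

\paragraph*{Local rules.} A \emph{local rule} consists of a random variable $M$, the broadcast, and measurable functions $F_i$ giving the learned weights,
\begin{equation}
w_i=F_i(z_i,Y,M).\label{eq:local}
\end{equation}
The broadcast may depend on $(X,Y)$ in any way. For an online rule it can be the full record of the presentation order, postsynaptic activity and neuromodulator levels. Synaptic noise and random initial weights can be included in $M$ as well. Equation (\ref{eq:local}) therefore covers three-factor rules, the Delta-rule, perturbation learning, and synapses with bounds or hidden states.

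\paragraph*{Error information.} The cost of a rule is the conditional mutual information, in nats,
\begin{equation}
\I=I(M;X\mid Y).
\end{equation}
Noise is free, and so is any signal that depends only on the targets. A broadcast of $B$ bits has $\I\le B\log2$. Conversely, with shared randomness any broadcast can be encoded in $\I+O(\log(2+\I))$ nats on average \citep{Li}. Unlike the per-presentation measure of \citet{Aljadeff}, $\I$ does not count information about the targets, and is not reduced by spreading a message over more trials.

Let $R(\alpha)$ be the infimum of $\limsup_{N\to\infty}\I/P$ over sequences of local rules with $\PP(\err(w)=0)\to1$. Define $R(\alpha,\delta)$ in the same way under the requirement $\limsup\E\err(w)/P\le\delta$. Restricting the signs or sizes of the weights can only increase these costs.

\section*{At low load each Hebbian error costs $e$ nats}

The covariance rule $w_i\propto\sum_\mu(Y_\mu-\bar Y)Z_{\mu i}$ needs no broadcast. Its signal-to-noise ratio, and its error rate to leading order as $\alpha\to0$, are
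\begin{equation}
s=\frac1{2\sqrt{\alpha f(1-f)}},\qquad \eps=2\sqrt{f(1-f)}\,\frac{e^{-s^2/2}}{s\sqrt{2\pi}}
\end{equation}
(Supp.\ Mat.\ \ref{sec:def}). To describe the cost of improving on it, define for $L>0$
\begin{equation}
q=\frac L{e^L-1},\qquad \beta=(1-e^{-L})e^{1-q},\qquad \vartheta=qe^{1-q},\qquad r=\beta-L\vartheta.\label{eq:curve}
\end{equation}
The parameter $L$ will act as the price, in nats, of leaving one error uncorrected. As $L$ runs from 0 to $\infty$, $\vartheta$ decreases from 1 to 0, so Eq.~(\ref{eq:curve}) defines a function $r(\vartheta)$.

\begin{theorem}\label{thm:low}
For every $f\in(0,1)$ and $\vartheta\in(0,1)$,
\[
\lim_{\alpha\to0}\frac{R(\alpha)}{\eps}=e,\qquad \lim_{\alpha\to0}\frac{R(\alpha,\vartheta\eps)}{\eps}=r(\vartheta).
\]
\end{theorem}

The curve does not depend on the coding level $f$. The first errors are much cheaper to remove than the last:
\begin{center}
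\begin{tabular}{|l|c|c|c|c|}
\hline
Remaining errors, relative to the covariance rule & 0.9 & 0.5 & 0.1 & 0\\ \hline
Nats per error of the covariance rule & 0.06 & 0.75 & 2.11 & 2.72\\ \hline
\end{tabular}
\end{center}
For comparison, a plain list of the failed associations takes about $\log(1/\eps)$ nats per entry, which diverges as $\alpha\to0$.

\subsection*{A noisy modulatory signal attains the optimum}

The rule that removes all errors has three stages. First the synapses learn the covariance weights $v$, scaled to have norm close to one. Next each association is presented once more. Write its margin as $-x_\mu/s$, so that a positive \emph{deficit} $x_\mu$ signals an error. The supervisor broadcasts $\ell_\mu$ and the synapses respond according to
\begin{equation}
\ell_\mu=\max(x_\mu+3\eta,-1)+\xi_\mu,\qquad w_i=v_i+\frac1{sN}\sum_\mu\ell_\mu\sigma_\mu Z_{\mu i}.\label{eq:rule}
\end{equation}
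Here the $\xi_\mu$ are independent exponential variables of mean one, and $\eta>0$ is a small safety margin. Finally, Delta-rule steps remove the few errors that remain.

For most associations $\ell_\mu=\xi_\mu-1$ is zero-mean noise that tells the synapses nothing. A correction of size $a$ is a shift of this noise, and shifting an exponential variable by $a$ costs $a$ nats. Near threshold the deficits have density $\eps e^{-x}$. As $\eta\to0$, the cost per association is therefore $\eps\int_{-1}^\infty(x+1)e^{-x}dx=e\,\eps$. Truncating the noise gives the rest of the curve. Supp.\ Mat.\ \ref{sec:upper} proves these claims, and Supp.\ Mat.\ \ref{sec:lower} proves that no local rule does better.

\section*{The cost is positive at every load and diverges at capacity}

Let $G$ be a standard Gaussian, and let $\sigma$ be an independent sign with $\PP(\sigma=1)=f$. The capacity found by \citet{Gardner} is
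\begin{equation}
\alpha_c=1/\Gamma(0),\qquad \Gamma(\kappa)=\min_\theta\E(G+\kappa+\sigma\theta)_+^2 .\label{eq:gardner}
\end{equation}
It equals 2 when $f=1/2$.

\begin{theorem}\label{thm:high}
Fix $f\in(0,1)$.
\begin{enumerate}
\item[(a)] For every $\alpha>0$ there is $c(\alpha)>0$ such that every sequence of local rules satisfies
\[\liminf_{N\to\infty}\frac{\I+\E\err(w)}P\ge c(\alpha).\]
Moreover, $0<R(\alpha)<\infty$ for $0<\alpha<\alpha_c$.
\item[(b)] The information per synapse, $\alpha R(\alpha)$, satisfies
\[\lim_{\alpha\uparrow\alpha_c}\frac{\alpha R(\alpha)}{\log[1/(\alpha_c-\alpha)]}=1.\]
\end{enumerate}
\end{theorem}

The limit in (b) is attained by a supervisor that computes a solution and broadcasts its rounded weights. The lower bound arises because, near capacity, every solution has almost $N$ margins of order $\alpha_c-\alpha$ or less. A local rule must pay about $\log[1/(\alpha_c-\alpha)]$ for each current that it places so precisely (Supp.\ Mat.\ \ref{sec:cap}).

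\subsection*{A reduced model of arbitrary local rules}

Both lower bounds rest on one reduction (Supp.\ Mat.\ \ref{sec:red}). A rounded weight holds only $O(\log N)$ nats about the $P$ inputs that its synapse has seen. We can therefore change a vanishing fraction of those inputs to obtain a column that is independent of the weight. The effect of all these changes on the currents can be reconstructed from $o(N)$ columns. Under an uninformative broadcast, the currents of any local rule thus reduce to a signal vector, taken from a list of length $e^{o(N)}$, plus independent, nearly Gaussian noise. Making this noise behave atypically must be paid for in $\I$.

\subsection*{Prediction of the theory: synapses that forget need errors that recur}

Consider $T$ trials in which each synapse sees its own input, neuromodulatory gates and the binary output spike. Suppose that the presentation order and the gates are independent of $X$ given $Y$. Let $\bar e$ be the expected fraction of these trials with a wrong output, and let $H_2$ be the binary entropy.

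\begin{corollary}\label{cor}
Suppose that each weight after the $T$ trials is a function of what its synapse saw during them, and of noise independent of the task. Then
\[
\frac TP\,H_2(\bar e)+\frac{\E\err(w)}P\ \ge\ c(\alpha)-o(1).
\]
\end{corollary}

If synapses forget everything older than $T=O(P)$ trials, the corollary applies to every window of that length. The neuron then cannot settle into errorless performance at any fixed positive load.

The assumption on the signals fits the excitatory synapses of \citet{Aljadeff}, when pairing rates are fixed and detailed balance is exact. In that limit inhibition is an affine function of excitation, so the unmodulated output is a threshold function of the excitatory current alone. We do not estimate the forgetting time of that model. There is also no conflict with its simulations: their example has $\alpha=0.035$ and $f=0.2$, for which $\eps\approx10^{-11}$.

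\part*{Discussion}

Credit assignment in a single neuron has a cost that no plasticity mechanism can avoid. For random associations this cost is exponentially small in $1/\alpha$ at low load, and unbounded near capacity. The success of weak supervision at low load therefore says little about what is needed at high load.

\paragraph*{Roles of the three stages.} In the optimal low-load rule, Hebbian plasticity sets the average margin without using any error information. The modulatory signal moves margin from associations that can spare it to those that lack it, and accounts for asymptotically all of the cost. Explicit error correction only repairs the side effects of this transfer.

\paragraph*{Other studies of limited feedback.} \citet{Baldi} rank learning algorithms by the gradient information they deliver per operation. \citet{Raman} and \citet{Vastola} study how noisy or intermittent gradients affect the speed and stability of learning. Communication bounds for linear classification and optimisation \citep{Balcan,Vempala} treat worst-case examples divided among parties, whereas here the data are random and each party holds one coordinate. Repairing a Hebbian solution in stages goes back at least to \citet{Kim}. The optimality of exponential noise is related to its extremal role in one-sided coding problems \citep{Verdu}. Our reduction is close in spirit to the decompositions of low-complexity measures by \citet{Eldan}.

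\paragraph*{Scope.} We take $N\to\infty$ before either limit in $\alpha$, and we do not determine $R(\alpha)$ at intermediate loads. Under Dale's law our lower bounds hold, but we do not claim that they are sharp. Correlated inputs, multilayer networks and the capacity under detailed balance remain outside our results.

\newpage
\setcounter{section}{0}
\renewcommand\thesection{S\arabic{section}}
\numberwithin{equation}{section}
\part*{Supplementary Material}

\section{Mathematical definitions and typical tasks}\label{sec:def}

The symbols $o(\cdot)$ and $O(\cdot)$ refer to $N\to\infty$ with all other parameters fixed. ``Typically'' means with probability tending to one. Positive constants $c,C$ may change from line to line. They depend only on $f$ and on their subscripts, and in particular not on $\alpha$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $y_J$ for $y$ with its entries outside $J$ set to zero. Put $n=N/\sqrt{\log N}$.

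We condition on targets with $|\bar Y-f|\le N^{-1/4}$. All estimates are uniform over such targets, so they can be averaged at the end. The other targets have probability $o(1)$, and for them our rules broadcast nothing. Let $f_+=f$ and $f_-=1-f$, and let $\langle\cdot\rangle_\pm$ denote the average over the class $\sigma_\mu=\pm1$.

\paragraph{The covariance rule.} Define
\[
u=\frac{Y-\bar Y\mathbf 1}{\|Y-\bar Y\mathbf 1\|},\qquad v=\frac{Z^\top u}{\sqrt N},\qquad g=Zv-\sqrt N\,u .
\]
Set $b=\frac12\log(f_+/f_-)$ and $\theta_H=s(1-2f)-b/s$. The deficits are $x_\mu=-s\sigma_\mu((Zv)_\mu-\theta_H)$. Since $\sqrt Nu_\mu=s\sigma_\mu+s(1-2f)+o(1)$, we have uniformly in $\mu$
\[
x_\mu=\hat x_{\sigma_\mu}(g_\mu)+o(1),\qquad \hat x_\sigma(g)=-s^2-\sigma sg-\sigma b .
\]
The density of $\hat x_\sigma(G)$ is
\begin{equation}
\eps_\sigma\,e^{-x}\,e^{-(x+\sigma b)^2/2s^2},\qquad \eps_\sigma=\eps/(2f_\sigma).\label{eq:dens}
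\end{equation}
With (T3) below, this shows that the limiting error rate of $(v,\theta_H)$ is asymptotic to $\eps$ as $\alpha\to0$.

\begin{lemma}\label{lem:typ}
The following hold typically.
\begin{enumerate}
\item[(T1)] $\|Z\|\le C(\sqrt N+\sqrt P)$. The entries of $ZZ^\top/N-\mathrm{Id}$ are uniformly $o(1)$. For $k\le P$ proportional to $N$ with $k\log(eP/k)\le N$, all its $k\times k$ principal submatrices have norm at most $C\sqrt{(k/N)\log(eP/k)}$.
\item[(T2)] $\|v\|=1+o(1)$ and $\max_{|J|\le n}\|v_J\|=o(1)$.
\item[(T3)] $\langle h(g)\rangle_\pm=\E h(G)+o(1)$ for each fixed continuous $h$ of at most quadratic growth.
\item[(T4)] Every unit vector $w$ with $\err(w)\le cP$ has $\|w_{J^c}\|\ge\gamma:=c\min(1,\sqrt\alpha)$ for all $|J|\le n$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use two standard estimates \citep[Theorems 4.4.5 and 4.6.1]{Vershynin}. Each holds with probability at least $1-2e^{-t^2}$. First,
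\begin{equation}
\|Z\|\le C(\sqrt N+\sqrt P+t).\label{eq:op}
\end{equation}
Second, a given $k\times k$ principal submatrix of $ZZ^\top/N-\mathrm{Id}$ has norm at most $C\max(d,d^2)$, where $d=(\sqrt k+t)/\sqrt N$. Union bounds, with Hoeffding's inequality for the entries, give (T1).

The variables $\sqrt Nv_i$ are i.i.d., with variance one and bounded moments of every order. Hence typically $\|v\|^2=1+o(1)$ and $\sum v_i^4\le C/N$. Cauchy--Schwarz gives (T2).

Next, $g_\mu=N^{-1/2}\sum_i(Z_{\mu i}\,u\cdot z_i-u_\mu)$. The summands are centred and i.i.d., with bounded moments and variance $1+o(1)$. Their covariance for two different values of $\mu$ is $o(1)$. Each pair $(g_\mu,g_\nu)$ therefore converges to two independent standard Gaussians, with bounded moments. Chebyshev's inequality gives (T3).

For a fixed unit vector $y$, the current $(Zy)_\mu$ has mean zero, variance one and bounded fourth moment. So there is $c_0>0$ such that it exceeds $c_0$, and falls below $-c_0$, each with probability at least $c_0$. With probability $1-2e^{-cP}$, each class then contains $c_1P$ associations with $\sigma_\mu(Zy)_\mu\le-c_0$. Typically this holds throughout a $\gamma$-net of the $n$-sparse unit vectors, since the net has $e^{o(N)}$ points. If $\|w_{J^c}\|<\gamma$, then $w$ is within $3\gamma$ of a net point. Their currents differ by more than $c_0$ in at most $9\gamma^2\|Z\|^2/c_0^2\le c_1P/2$ places. Each class thus has $c_1P/2$ associations with $\sigma_\mu(Zw)_\mu\le0$. Any threshold misclassifies one of these two groups, which proves (T4).
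\end{proof}

\section{The reduced model of a local rule}\label{sec:red}

Consider a local rule with $\I=O(N)$. Append to $M$ the index $j$ of a weight of largest modulus. This adds at most $\log N$ to $\I$.

Let $\PP$ be the true law of $(M,Z)$. Let $\PP_0$ be the law with the same marginals under which $M$ and $Z$ are independent. Under both laws $w$ is given by Eq.~(\ref{eq:local}), and $\KL(\PP\|\PP_0)=\I$. The entropy inequality states that
\begin{equation}
\E\Psi\le\I+\log\E_0e^\Psi .\label{eq:DV}
\end{equation}
It has two consequences. For an event $A$,
\begin{equation}
\PP(A)\log[1/\PP_0(A)]\le\I+\log2.\label{eq:event}
\end{equation}
For a family of $e^{o(N)}$ statistics with $\E_0e^{\Psi_k}\le e^{o(N)}$ uniformly in $k$,
\begin{equation}
\E\max_k(\Psi_k)_+\le\I+o(N).\label{eq:max}
\end{equation}

\paragraph{Rounding.} The \emph{symbol} $\omega_i$ of synapse $i$ consists of two numbers, both rounded to multiples of $1/N$. The first is $v_i$. The second is $w_i/|w_j|$ clipped to $[-1,1]$, or zero if $w_j=0$. Given $(M,z_j)$, the symbol is a function of $z_i$ with $O(N^2)$ values. Let $\tilde v$ and $\tilde w$ be the rounded vectors, the latter scaled to unit norm if it is nonzero. Under $\PP$, when $w\neq0$, they are within $O(N^{-1/2})$ of $v$ and $w/\|w\|$.

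\paragraph{Decoupling.} By the inequality of \citet{Marton}, any law $\nu'$ on $\{0,1\}^P$ can be coupled to a product law $\nu$ with expected Hamming distance at most $\sqrt{P\KL(\nu'\|\nu)/2}$. For $i\ne j$, apply this to the $\PP_0$-law of column $i$ given $(M,z_j,\omega_i)$. We obtain a column $z_i'$ that has the original product law for every value of $(M,z_j,\omega_i)$. The average relative entropy is the conditional entropy of $\omega_i$, which is $O(\log N)$. Hence
\begin{equation}
\E_0\big[\|z_i-z_i'\|^2\mid M,z_j\big]=O(\sqrt{N\log N}).\label{eq:marton}
\end{equation}
Perform these couplings independently, and draw $z_j'$ afresh. Under $\PP$, generate $Z'$ from $(M,Z)$ by the same kernel. The relative entropy of the two laws remains $\I$.

For a set $J\ni j$, let $\mathcal G_J$ be the information in $M$ and $(z_i,z_i')_{i\in J}$. The construction has the following property.
\begin{enumerate}
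\item[(D)] Under $\PP_0$, the columns $(z_i)_{i\notin J}$ have the original i.i.d.\ law given $\mathcal G_J$. The columns $(z'_i)_{i\notin J}$ have that law given $\mathcal G_J$ \emph{and all symbols}.
\end{enumerate}

For $|J|\le n$, consider the ball of radius $\sqrt N\log N$ in the span of $\mathbf 1$, $u$ and $(z_i,z_i')_{i\in J}$. Let $\mathcal N_J$ be a $(\sqrt N/\log N)$-net of this ball, enumerated as a function of $\mathcal G_J$. The number of choices of $J$ and of an index into $\mathcal N_J$ is $\exp O(n\log\log N)=e^{o(N)}$. Statistics indexed by a set $J$ that does not contain $j$ are set to zero below.

\begin{lemma}\label{lem:red}
Typically under $\PP$, there is a set $J\ni j$ with $|J|\le n$ and $\|\tilde w_{J^c}\|_\infty\le N^{-1/4}$ that has the following property. Let $y$ be a linear combination of $\tilde v$ and $\tilde w$ with coefficients $O(1)$, and let $h\in\operatorname{span}(\mathbf 1,u)$ have norm $O(\sqrt N)$. Then for some $t\in\mathcal N_J$,
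\[
\|Zy-h-(Z'y_{J^c}+t)\|=o(\sqrt N).
\]
\end{lemma}

\begin{proof}
Let $\Delta=Z-Z'$, and let $B$ consist of $j$ and all $i$ with $\|z_i-z_i'\|^2>N^{0.6}$. Under $\PP_0$, given $(M,z_j)$, the indices $i\ne j$ enter $B$ independently. By Eq.~(\ref{eq:marton}), each does so with probability at most $N^{-0.09}$. Thus $\E_0N^{0.09(|B|-1)}\le2^N$. Equation (\ref{eq:DV}) gives $\E|B|=O(N/\log N)$, so typically $|B|\le n/2$. Also, $Z'$ has the law of $Z$ under $\PP_0$. Equations (\ref{eq:op}) and (\ref{eq:event}) therefore show that typically $\|Z'\|\le\sqrt{N\log N}$ under $\PP$.

For $y\in\{\tilde v,\tilde w\}$ we use Maurey's sampling argument \citep{Pisier}. Draw $\lceil N^{0.7}\rceil$ independent indices from $B^c$ with probabilities proportional to $|y_i|$. Average the corresponding vectors $\|y_{B^c}\|_1\operatorname{sign}(y_i)(z_i-z_i')$. This average has mean $\Delta y_{B^c}$ and mean squared error at most $\|y\|_1^2N^{-0.1}=O(N^{0.9})$. Fix a sample achieving this error.

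Let $J$ consist of $B$, the two samples, and the at most $\sqrt N$ indices with $|\tilde w_i|>N^{-1/4}$. For every $y$ in the statement,
\[
Zy-h-Z'y_{J^c}=Z'y_J+\Delta y_B+\Delta y_{B^c}-h .
\]
The right side is within $O(N^{0.45})$ of the span that defines $\mathcal N_J$. The left side has norm $O(\sqrt{N\log N})$. It is therefore within $o(\sqrt N)$ of a net point.
\end{proof}

The first consequence is that crowding currents near the threshold is expensive.

\begin{lemma}\label{lem:crowd}
Fix $\kappa>0$ and $p\in(0,1]$. Let $A$ be the event that $\err(w)\le cP$ and that, for $w/\|w\|$ and some threshold, at least $pP$ margins have modulus at most $\kappa$. Then
\[
\I\ge\PP(A)\,P\Big(p\log\frac{\gamma}{C\kappa}-\log2\Big)-o(N).
\]
\end{lemma}

\begin{proof}
We may assume that the bracket is positive. By (T1), the threshold in question is $O(1)$. By (T4) and Lemma~\ref{lem:red}, up to probability $o(1)$ the event $A$ implies the following event $A'$. For some $J\ni j$ and $t\in\mathcal N_J$, we have $\|\tilde w_{J^c}\|\ge\gamma/2$ and $\|\tilde w_{J^c}\|_\infty\le N^{-1/4}$, and $(p-o(1))P$ entries of $Z'\tilde w_{J^c}+t$ lie in $[-2\kappa,2\kappa]$.

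By (D), these entries are conditionally independent under $\PP_0$. By the Berry--Esseen theorem, each lies in that interval with probability at most $C\kappa/\gamma$. Hence $\PP_0(A')\le e^{o(N)}2^P(C\kappa/\gamma)^{pP}$. Apply Eq.~(\ref{eq:event}).
\end{proof}

\section{The lower bound at low load}\label{sec:lower}

\begin{proposition}\label{prop}
Fix $L\in(0,\infty)$ and $\eta\in(0,1/2)$. For all sufficiently small $\alpha$, every sequence of local rules satisfies
\[
\liminf_{N\to\infty}\frac{\I+L\,\E\err(w)}P\ge(\beta-8\eta)\eps .
\]
\end{proposition}

This gives the lower bound for $R(\alpha,\vartheta\eps)$ in Theorem~\ref{thm:low}. It also gives the one for $R(\alpha)$, because $\beta\to e$ as $L\to\infty$. Throughout this section $s$ is large in terms of $f$, $L$ and $\eta$. Note that $\beta<3$.

\paragraph{A single association.} Put $x_0=q-1\in(-1,0)$ and $\phi(x)=\min((x-x_0)_+,L)$. Then $\beta=e^{-x_0}(1-e^{-L})$, and
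\begin{equation}
\int\phi(x)e^{-x}dx=\beta,\qquad \Lambda(\ell):=\int\big(e^{\phi(x)-L\mathbf 1\{x>\ell\}}-1\big)e^{-x}dx\le\beta\ell\quad(\ell\in\mathbb R).\label{eq:scalar}
\end{equation}
To see the inequality, note that $\Lambda'(\ell)=(1-e^{-L})e^{\phi(\ell)-\ell}$ is nonincreasing and equals $\beta$ at $x_0$. Also $\Lambda(x_0)=Le^{-x_0-L}-\beta=\beta x_0$. So $\beta\ell$ is a tangent to the concave function $\Lambda$.

We need a version of this inequality that is smooth and tolerates a shift $\tau$ of the noise. Let $\chi(t)=\min(t_+/\eta,1)$, and let $[\ell]$ be $\ell$ clipped to $[-s^{11},s^{11}]$. With $x=\hat x_\sigma(g)$, define the bounded Lipschitz function
\[
\psi_\sigma(g,\ell,\tau)=\phi(x)-L\chi(x-\ell)-\eps_\sigma\big(\beta[\ell]+4\eta\big)-8L\min(\tau^2/s^2,1).
\]

\begin{lemma}\label{lem:one}
$\E\exp\psi_\sigma(G+\tau,\ell,\tau)\le1$ for all real $\ell$ and $\tau$.
\end{lemma}

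\begin{proof}
The third term of $\psi_\sigma$ is at most $3\eps_\sigma s^{11}$, which is exponentially small in $s^2$. If $|\tau|\ge s/2$, then $\psi_\sigma\le L+3\eps_\sigma s^{11}-2L<0$.

If $s^{-2}\le|\tau|<s/2$, then $\phi(x)>0$ requires $|G|\ge s/3$. So $\log\E e^{\phi(x)}\le2e^{L-s^2/18}$. The last term of $\psi_\sigma$ is at most $-8Ls^{-6}$, and it dominates both small contributions.

Now let $|\tau|<s^{-2}$. By Eq.~(\ref{eq:dens}), $x$ has density $\eps_\sigma e^{-x}k(x)$. Here $0\le k\le e^{1/s}$ everywhere, and $|k-1|\le C/s$ for $|x|\le\sqrt s$. Using $\log t\le t-1$ and $\chi(t)\ge\mathbf 1\{t>\eta\}$, it suffices to prove
\[
\int\big(e^{\phi(x)-L\mathbf 1\{x>\ell+\eta\}}-1\big)e^{-x}k(x)\,dx\le\beta[\ell]+4\eta .
\]
Let $B\ge3$ be a large constant depending on $L$. For $\ell\le-B$ the integrand is nonpositive. The range $\max(\ell+\eta,-\sqrt s)<x<-1$ alone contributes at most $-c_Le^{\min(|\ell|,\sqrt s)}\le\beta[\ell]$. For $\ell>-B$, the bracket in the integrand vanishes on $x<-B$ and is bounded by $e^L$. The integral is then within $\eta$ of $\Lambda(\ell+\eta)$, uniformly in $\ell$. Finally, $\Lambda(\ell+\eta)\le\min(\beta\ell+3\eta,e^{L+1})\le\beta[\ell]+3\eta$.
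\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
We may assume $\I\le3\eps P$. Steps 1--3 concern typical outcomes with $\err(w)<3\eps P/L$. Scale $w$ to unit norm, take an optimal threshold $\theta$, and put $\rho=w\cdot v/\|v\|^2$.

\emph{Step 1: the weights overlap with the covariance rule.} By (T1), $\|Zw\|\le Cs\sqrt P$. Most of each class is classified correctly, so $|\theta|\le Cs$ and $\|m\|\le Cs\sqrt P$. By Cauchy--Schwarz, the negative margins have total modulus at most $C_Ls\sqrt\eps P$. The definition of $v$ gives
\[
\langle m\rangle_++\langle m\rangle_-=\langle Zw\rangle_+-\langle Zw\rangle_-=(2s+o(1))\rho .
\]
If $\rho<s^{-3}$, the mean of $|m_\mu|$ is therefore at most $4s^{-2}$. Half of the margins then have modulus at most $8s^{-2}$. Since $\gamma\ge c/s$, Lemma~\ref{lem:crowd} bounds the probability of this by $\I/P+o(1)\le3\eps+o(1)$. From now on assume $\rho\ge s^{-3}$.

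\emph{Step 2: margin can only be redistributed.} Let $y=w/\rho-v$, so that $y\cdot v=0$ and $\|y\|\le s^3$. Define
\[
\ell_\mu=s\sigma_\mu\big((Zy)_\mu-\theta/\rho+\theta_H\big),\qquad\text{so that}\qquad sm_\mu/\rho=\ell_\mu-x_\mu .
\]
Because $u\cdot Zy=\sqrt N\,v\cdot y=0$, the two class means of $Zy$ agree. Hence $\langle\ell\rangle_++\langle\ell\rangle_-=0$ and $\sum_\mu\eps_{\sigma_\mu}\ell_\mu=o(N)$. Moreover $\|\ell\|\le\|x\|+s^4\|m\|\le Cs^5\sqrt P$, so $\sum_\mu|\ell_\mu-[\ell_\mu]|\le\|\ell\|^2/s^{11}\le CP/s$. Together with (T3) and Eqs.~(\ref{eq:dens}, \ref{eq:scalar}), this gives
\begin{equation}
\beta\sum_\mu\eps_{\sigma_\mu}[\ell_\mu]\le\eta\eps P,\qquad \sum_\mu\phi(x_\mu)\ge(\beta-\eta)\eps P,\qquad \sum_\mu\chi(x_\mu-\ell_\mu)\le\err(w).\label{eq:three}
\end{equation}

Form $\tilde y$ from $(\tilde v,\tilde w)$ as $y$ was formed from $(v,w)$. For every $J$ and all $\tau,t\in\mathcal N_J$, put
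\[
g'=Z'\tilde v_{J^c}+\tau,\qquad \ell'_\mu=s\sigma_\mu(Z'\tilde y_{J^c}+t)_\mu,\qquad \Psi_{J,\tau,t}=\sum_\mu\psi_{\sigma_\mu}(g'_\mu,\ell'_\mu,\tau_\mu).
\]
Replace this statistic by zero unless $\tilde y$ is defined, $\|\tilde y\|\le2s^3$, and the four numbers
\[
\big|\|\tilde v_{J^c}\|-1\big|,\qquad|\tilde v_{J^c}\cdot\tilde y_{J^c}|,\qquad\|\tilde v_{J^c}\|_\infty,\qquad\|\tilde y_{J^c}\|_\infty
\]
lie below a fixed sequence that tends to zero sufficiently slowly. These conditions involve only the symbols.

Under $\PP_0$, condition on $\mathcal G_J$ and the symbols. By (D), the pairs $((Z'\tilde v_{J^c})_\mu,(Z'\tilde y_{J^c})_\mu)$ are independent across $\mu$. By Lindeberg's theorem, each is within $o(1)$ in bounded Lipschitz distance of $(G,\|\tilde y_{J^c}\|G')$, where $G'$ is an independent standard Gaussian. Applying Lemma~\ref{lem:one} conditionally on $G'$ gives $\E_0e^{\Psi_{J,\tau,t}}\le(1+o(1))^P$.

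Under $\PP$, Lemma~\ref{lem:red} supplies $J,\tau,t$ with $\|g-g'\|+\|\ell-\ell'\|=o(\sqrt N)$. By (T2), this $J$ meets the conditions above. Now use Eq.~(\ref{eq:three}), the Lipschitz property of $\psi_\sigma$, and $P\le CN/s^2$. We obtain
\begin{equation}
\Psi_{J,\tau,t}+L\err(w)+C_Ls^{-2}\min(\|\tau\|^2,N)\ge(\beta-6\eta)\eps P-o(N).\label{eq:main}
\end{equation}

\emph{Step 3: the shift $\tau$ also costs information.} For every $J$ and nonzero $\tau\in\mathcal N_J$, put $a=\tau/\|\tau\|$ and
\[
S_{J,\tau}=\frac1{\sqrt N}\sum_{i\notin J}\big[(a\cdot z_i)(u\cdot z_i)-a\cdot u\big]-a\cdot Z'\tilde v_{J^c}.
\]
Set $S_{J,\tau}=0$ if $\tau=0$ or $\|\tilde v\|>2$. By (D), under $\PP_0$ the bracketed terms are conditionally independent and centred, with subexponential norm at most $C$. The last term is conditionally subgaussian with norm at most $C$. The Bernstein and Hoeffding inequalities give $\PP_0(|S_{J,\tau}|>t)\le4e^{-ct^2}$ for $t\le\sqrt N$. Hence $\Psi'_{J,\tau}=c\min(S_{J,\tau}^2,N)$ satisfies $\E_0e^{\Psi'_{J,\tau}}\le C$ for small enough $c$.

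If the sum in $S_{J,\tau}$ ran over all $i$, it would equal $a\cdot g$. By (T1) and (T2), the omitted terms total $a\cdot Zv_J-|J|\,a\cdot u/\sqrt N=o(\sqrt N)$. For the pair $(J,\tau)$ chosen in Step 2, therefore,
\[
S_{J,\tau}=a\cdot(g-Z'\tilde v_{J^c})+o(\sqrt N)=\|\tau\|+o(\sqrt N).
\]

\emph{Step 4: conclusion.} Outside an event of probability $3\eps+o(1)$, Eq.~(\ref{eq:main}) yields
\[
\max(\Psi_{J,\tau,t})_++L\err(w)+C_Ls^{-2}\max\Psi'_{J,\tau}\ge(\beta-7\eta)\eps P .
\]
This also holds when $\err(w)\ge3\eps P/L$, and the left side is never negative. Take expectations and apply Eq.~(\ref{eq:max}) to both families. We may assume $\beta>8\eta$, and we get
\[
(1+C_Ls^{-2})\,\I+L\,\E\err(w)\ge(1-3\eps)(\beta-7\eta)\eps P-o(N).
\]
For large $s$ this proves the proposition.
\end{proof}

\section{The optimal rule at low load}\label{sec:upper}

We now allow $L=\infty$, with $q=\vartheta=0$, $x_0=-1$, $\beta=r=e$, and the convention $\infty\cdot0=0$. Fix $\eta\in(0,1/2)$. In this section constants may depend on $L$ and $\eta$, and $s$ is large.

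\paragraph{The modulatory channel.} Let $\pi$ have density $e^{-\ell}/\beta$ on $[x_0,x_0+L]$. Its mean is $x_0+1-q=0$. Direct integration gives $\pi(\ell\ge x)+e^{-L}\pi(\ell<x)=e^{-\phi(x)}$. Hence
\[
\pi_x(d\ell)=e^{\phi(x)-L\mathbf 1\{\ell<x\}}\pi(d\ell)
\]
is a probability law, and $\KL(\pi_x\|\pi)=\phi(x)-L\pi_x(\ell<x)$. It equals $\pi$ for $x\le x_0$. For $L=\infty$ it is the shifted exponential law of Eq.~(\ref{eq:rule}). We have
\begin{equation}
\int\pi_x(\ell<x)e^{-x}dx=\vartheta,\qquad \int\KL(\pi_x\|\pi)e^{-x}dx=r .\label{eq:channel}
\end{equation}
Indeed, for finite $L$ the first integral is $e^{-x_0-L}\int(x_0+L+1-\ell)\,\pi(d\ell)=e^{-x_0-L}(q+L)=qe^{1-q}$. The second then follows from Eq.~(\ref{eq:scalar}).

\paragraph{The rule.} We use the threshold $\theta_H$ and weights of the form $w_i=v_i+(sN)^{-1}\sum_\mu\lambda_\mu\sigma_\mu Z_{\mu i}$. These are local once $\lambda$ is broadcast. The margins are $(K\lambda-x)/s$, where
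\[
K_{\mu\nu}=\sigma_\mu\sigma_\nu(ZZ^\top)_{\mu\nu}/N,\qquad K=\mathrm{Id}+D,\qquad\|D\|\le C/s\le1/2 .
\]
We work on the typical event of Lemma~\ref{lem:typ}, for the finitely many test functions used below. Off this event, draw $\lambda$ from $\pi^{\otimes P}$ and stop.

Draw $\ell_\mu\sim\pi_{x_\mu+3\eta}$ independently, and give up on the set $\mathcal U=\{\mu:\ell_\mu<x_\mu+3\eta\}$. This set is empty when $L=\infty$. By Eq.~(\ref{eq:dens}), the limiting density of the numbers $x_\mu+3\eta$ is at most $e^{3\eta}\eps e^{-x}$. Mutual information is at most the mean relative entropy to the fixed law $\pi^{\otimes P}$. So (T3) and Eq.~(\ref{eq:channel}) give
\begin{equation}
I(\ell;X\mid Y)\le e^{3\eta}r\eps P+o(N),\qquad \E|\mathcal U|\le e^{3\eta}\vartheta\eps P+o(N).\label{eq:stage}
\end{equation}
Start from $\lambda=\ell$. While some $\mu\notin\mathcal U$ has nonpositive margin, increase $\lambda_\mu$ by $\eta/2$. The broadcast $M$ consists of $\ell$ and the number of these Delta-rule steps for each $\mu$. It remains to show that the step counts carry negligible information.

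\paragraph{The remaining deficits.} Put $d_\mu=(\eta-(K\ell-x)_\mu)_+$ for $\mu\notin\mathcal U$, and $d_\mu=0$ otherwise. Let $\bar\ell=\E[\ell\mid X]$ and $\zeta=D(\ell-\bar\ell)$. For $\mu\notin\mathcal U$ we have $\ell_\mu-x_\mu\ge\max(3\eta,-1-x_\mu)$. Thus
\begin{equation}
d_\mu\le\big(|(D\bar\ell)_\mu|-\eta\big)_++(-\zeta_\mu-h_\mu)_+,\qquad h_\mu=\max(\eta,-2-x_\mu).\label{eq:d}
\end{equation}

By (T3), $\bar\ell$ has at most $C\eps P$ nonzero entries and $\|\bar\ell\|^2\le C\eps P$. Since $\alpha\log(1/\eps)\le C$, (T1) bounds the norm of every principal submatrix of $D$ of size $C\eps P$ by $C\sqrt\eps$. The $\lceil\eps P\rceil$ entries of $D\bar\ell$ of largest modulus therefore have squared sum at most $C\eps^2P$. All other entries have modulus at most $C\sqrt\eps<\eta$. So the first terms in Eq.~(\ref{eq:d}) have squared sum at most $C\eps^2P$.

Given $X$, the variables $\ell_\nu-\bar\ell_\nu$ are independent and centred. They are bounded by $L$ if $L<\infty$, and are centred unit exponentials otherwise. Also $\sum_\nu D_{\mu\nu}^2\le C/s^2$ and $\max|D_{\mu\nu}|=o(1)$. Hence $\E[e^{-t\zeta_\mu}\mid X]\le e^{Ct^2/s^2}$ for each fixed $t$ and large $N$. Using $y_+^2\le e^{ty}$ for $t\ge1$ and optimising over $t$, we find for each fixed $h\ge\eta$
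\[
\E\big[(-\zeta_\mu-h)_+^2\mid X\big]\le e^{-ch^2s^2}.
\]
Choose a constant $B\ge1$ with $cB^2\ge1$. Use $h=B$ when $x_\mu\le-2-B$, and $h=\eta$ for the at most $C\eps P$ other associations. This gives
\[
\E\|d\|^2\le C\big(\eps^2+e^{-s^2}+\eps e^{-cs^2}\big)P\le C\eps e^{-cs^2}P .
\]

\paragraph{The Delta-rule steps.} We follow the argument of \citet{Novikoff}. The vector $\lambda^*=\ell+K^{-1}d$ satisfies $(K\lambda^*-x)_\mu\ge\eta$ for $\mu\notin\mathcal U$. The potential $(\lambda^*-\lambda)^\top K(\lambda^*-\lambda)$ is nonnegative and starts at no more than $2\|d\|^2$. Each step lowers it by at least $\eta^2-\eta^2K_{\mu\mu}/4\ge\eta^2/2$. So the procedure stops, with errors only in $\mathcal U$. The expected number of steps is at most $pP$, where $p=C\eps e^{-cs^2}$.

The geometric law maximises entropy on the nonnegative integers at a given mean. The step counts therefore have entropy at most
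\[
P\big[(1+p)\log(1+p)-p\log p\big]\le Cs^2e^{-cs^2}\eps P .
\]
This is negligible compared with $\eps P$ as $\alpha\to0$.

For $L=\infty$ the rule typically makes no errors, and Eq.~(\ref{eq:stage}) gives $\limsup_{\alpha\to0}R(\alpha)/\eps\le e^{1+3\eta}$. Let $\eta\to0$. For a tolerance $\vartheta(L)\eps$, run the rule with a parameter $L'>L$, and with $\eta$ so small that $e^{3\eta}\vartheta(L')\le\vartheta(L)$. Letting $\eta\to0$ and $L'\to L$ completes the proof of Theorem~\ref{thm:low}. \qed

\section{Error information near capacity}\label{sec:cap}

Let $\alpha_c/2\le\alpha<\alpha_c$, and define $\kappa=\kappa(\alpha)>0$ by $\alpha\Gamma(\kappa)=1$. The function $\Gamma$ is finite, convex and strictly increasing on $\mathbb R$. Hence $c(\alpha_c-\alpha)\le\kappa\le C(\alpha_c-\alpha)$. By the minimax theorem, the best margin of the task is
\begin{equation}
\kappa^*:=\max_{\|w\|\le1,\,\theta}\ \min_\mu m_\mu=\min\Big\{\|Z^\top(\sigma\lambda)\|:\ \lambda\ge0,\ \sum_\mu\lambda_\mu=1,\ \sigma\cdot\lambda=0\Big\},\label{eq:dual}
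\end{equation}
where $\sigma\lambda$ is the entrywise product.

We first show that a minimiser $\lambda$ is spread over almost $N$ associations. The proof uses the method of \citet{RV}. The idea of exploiting a spread dual optimum appears in \citet{MRSS}.

\begin{lemma}\label{lem:spread}
For each $\eta\in(0,1)$ there is $c_\eta>0$ for which the following holds typically. Every unit $y\in\mathbb R^P$ with $\|Z^\top y\|\le c_\eta\sqrt N$ has at least $(1-\eta)N$ entries of modulus at least $c_\eta/\sqrt P$.
\end{lemma}

\begin{proof}
Given a counterexample, delete its small entries and normalise. This gives a $(1-\eta)N$-sparse unit vector $y'$ with $\|Z^\top y'\|\le Cc_\eta\sqrt N$. By (T1), there is $c_0>0$ such that $\|Z^\top y\|\ge\sqrt N/4$ for all unit $y$ within distance $c_0$ of a $c_0N$-sparse vector. For small $c_\eta$, then, $y'$ lies in the set $\mathcal Y$ of $(1-\eta)N$-sparse unit vectors that are farther than $c_0$ from all $c_0N$-sparse vectors.

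Fix $y\in\mathcal Y$. Its entries outside the $c_0N$ largest have joint norm at least $c_0$, and each is $O(N^{-1/2})$. Conditioning on the other coordinates and applying Berry--Esseen gives $\PP(|z_i\cdot y|\le t)\le Ct+o(1)$. For fixed $t$ and large $N$ it follows that $\E e^{-(z_i\cdot y)^2/t^2}\le Ct$. By Markov's inequality, $\PP(\|Z^\top y\|\le t\sqrt N)\le(Ct)^N$.

The set $\mathcal Y$ contains a $c_\eta$-net with at most $2^P(3/c_\eta)^{(1-\eta)N}$ points. A union bound with $t=Cc_\eta$ shows that $y'$ exists with probability at most $(Cc_\eta^{\eta})^N+o(1)$. This tends to zero for small $c_\eta$.
\end{proof}

Let $\lambda$ be a minimiser in Eq.~(\ref{eq:dual}), and take $y=\sigma\lambda/\|\lambda\|$. Since $\|\lambda\|\ge P^{-1/2}$, we have $\|Z^\top y\|\le\kappa^*\sqrt P$. So typically, if $\kappa^*\le c_\eta/\sqrt{\alpha_c}$,
\begin{equation}
\lambda_\mu\ge c_\eta\|\lambda\|/\sqrt P\ge c_\eta/P\quad\text{for at least }(1-\eta)N\text{ indices }\mu .\label{eq:spread}
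\end{equation}
Summing over these indices also gives $\|\lambda\|=O(N^{-1/2})$.

\paragraph{The best margin.} We need Gardner's margin formula for Bernoulli inputs with an adjustable threshold. We deduce it from two published results.
\begin{enumerate}
\item[(G)] \citep{TOH} Let $A$, $h$, $h'$ have independent standard Gaussian entries. Let $y$ and $y'$ range over compact convex sets, and let $Q$ be continuous and convex--concave. For every $t$,
\[
\PP\Big(\min_y\max_{y'}\big[y'\cdot Ay+Q\big]\ge t\Big)\le2\,\PP\Big(\min_y\max_{y'}\big[\|y\|\,h'\cdot y'+\|y'\|\,h\cdot y+Q\big]\ge t\Big).
\]
\item[(U)] \citep[a special case of Theorem 2.3]{Han} Let $A$ be $k\times k'$, with $k'/k$ bounded above and below. Let $S\subset[-C\log k,C\log k]^{k'}$ be deterministic. Let each loss $\psi_a(t)$ be $t^2$ or $(c_a\pm t)_+^2$, with the $c_a$ bounded. Suppose that, for standard Gaussian $A$, typically
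\[\min_{y\in S}\frac1k\sum_{a=1}^k\psi_a\big((Ay)_a/\sqrt k\big)\le z+o(1).\]
Then the same holds for i.i.d.\ bounded entries of mean zero and variance one. (Gaussian smoothing of these losses verifies the regularity assumption of that theorem.)
\end{enumerate}

\begin{lemma}\label{lem:margin}
For $\alpha$ sufficiently close to $\alpha_c$, $\kappa^*\to\kappa$ in probability.
\end{lemma}

\begin{proof}
Let $\theta$ attain $\Gamma(\kappa)$, and put $\xi=(G+\kappa+\sigma\theta)_+$. Then
\[
\E\sigma\xi=0,\qquad\E\xi^2=1/\alpha,\qquad\E G\xi=1/\alpha-\kappa\E\xi .
\]

For the upper bound, restrict Eq.~(\ref{eq:dual}) to $\lambda_\mu\le B/P$. For Gaussian inputs, (G) bounds the minimum by that of $(\|\lambda\|\|h'\|-h\cdot\lambda)_+$, with $h\in\mathbb R^P$ and $h'\in\mathbb R^N$. At $\lambda_\mu\propto(h_\mu+\kappa+\sigma_\mu\theta)_+$ this expression tends to $(1/\alpha-\E G\xi)/\E\xi=\kappa$. Truncate these entries at a high level and rescale each class to mass $1/2$. The resulting vector is feasible for large $B$, and the limit changes arbitrarily little. By (U) with the square loss, $\kappa^*\le\kappa+o(1)$ for our inputs. In particular, Eq.~(\ref{eq:spread}) applies with $\eta=1/2$ when $\alpha$ is close to $\alpha_c$.

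For the lower bound, fix the threshold at $\theta$ and write
\[
\min_{\|w\|\le1}\|(\kappa-m)_+\|=\min_{\|w\|\le1}\ \max_{y\ge0,\,\|y\|\le1}y\cdot(\kappa-m).
\]
For Gaussian inputs, (G) bounds this by $(\|(h+\kappa+\sigma\theta)_+\|-\|h'\|)_+=o(\sqrt N)$. By rotation invariance, the minimiser of least norm typically has $\|w\|_\infty\le\log N/\sqrt N$. So (U) gives, for our inputs, a vector $w$ with $\|w\|\le1$ and $\|(\kappa-m)_+\|=o(\sqrt N)$. Pair its margins with a minimiser $\lambda$ of Eq.~(\ref{eq:dual}). This yields
\[
\kappa^*\ge\lambda\cdot m\ge\kappa-\|\lambda\|\,o(\sqrt N)=\kappa-o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}(b)]
Fix $\eta\in(0,1/2)$, and take $\alpha$ so close to $\alpha_c$ that Eq.~(\ref{eq:spread}) holds typically. Every errorless unit vector $w$ has positive margins with $\lambda\cdot m=w\cdot Z^\top(\sigma\lambda)\le\kappa^*\le2\kappa$. Among the indices in Eq.~(\ref{eq:spread}), at most $\eta N$ can have $m_\mu>2\alpha\kappa/(\eta c_\eta)$. So at least $(1-2\eta)N$ margins are at most $C_\eta\kappa$. For a typically errorless rule we may assume $\I=O(N)$, and Lemma~\ref{lem:crowd} gives
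\[
\I\ge(1-2\eta)N\log(1/\kappa)-C_\eta N .
\]

For the converse we use the discrepancy theorem of \citet{Spencer} with the rounding theorem of \citet{LSV}. Together they state the following. If $Z$ has entries bounded by $C$ and at most $CN$ rows, then for every $y\in\mathbb R^N$ there is $y'\in\mathbb Z^N$ with $\|y-y'\|_\infty\le1$ and $\|Z(y-y')\|_\infty\le C'\sqrt N$.

Typically $\kappa^*\ge\kappa/2$. Round a maximum-margin solution in this way to the lattice $(c\kappa/\sqrt N)\mathbb Z^N$. For small $c$, all margins stay positive and the norm stays below 2. There are at most $(C/\kappa)^N$ such lattice points, so broadcasting the rounded solution costs $\I\le N\log(C/\kappa)$. Finally, $\log(1/\kappa)$ and $\log[1/(\alpha_c-\alpha)]$ differ by at most $C$, and $\eta$ is arbitrary.
\end{proof}

\section{All loads, and synapses that forget}

\begin{proof}[Proof of Theorem~\ref{thm:high}(a)]
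A rule at load $\alpha$ gives a rule at any load $\alpha'<\alpha$. Pad the task $(X',Y')$ with independent associations $(X'',Y'')$, and add them to the broadcast. The number of errors does not increase. Nor does the information, because
\[
I(M,X'',Y'';X'\mid Y')=I(M;X'\mid X'',Y)\le I(M;X\mid Y).
\]
Proposition~\ref{prop} at a small load $\alpha'$, with $L=1$, now gives $c(\alpha)>0$ and hence $R(\alpha)>0$. The same padding shows that $\alpha R(\alpha)$ is nondecreasing. By part (b), it is finite for all $\alpha<\alpha_c$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $M$ contain the presentation order, the gates, the noise and the $T$ outputs. The final weights then have the form of Eq.~(\ref{eq:local}). Given $Y$, the first three components are independent of $X$. Given these components and $Y$, the outputs are determined by the $T$ indicators of a wrong response. Subadditivity and concavity of entropy give $\I\le TH_2(\bar e)$. Apply Theorem~\ref{thm:high}(a).
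\end{proof}

\end{document}
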